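# A Short Proof of Consistency for Phi-Divergence Constrained Ambiguous Stochastic Programs

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of a theorem of Love and Bayraksan on ambiguous two-stage stochastic linear programs. The program has finitely many scenarios, a compact first-stage feasible region, and finite recourse costs. Its ambiguity set is a ϕ-divergence ball, with vanishing radius, around the empirical distribution of independent and identically distributed observations. If ϕ is nonnegative and vanishes only at 1, then, with probability one, the optimal values converge to the true optimal value and every limit point of the solutions is optimal for the true problem. We prove this by evaluating the dual objective at one feasible pair of multipliers that does not depend on the data. The argument needs no worst-case distribution, no Pinsker-type inequality, and no duality theorem for the ambiguous program. Of the unique-root assumption, it uses only that ϕ is positive on $[0,1)$.

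*Key words:* Ambiguous stochastic programming, distributionally robust optimization, phi-divergences, consistency

## 1. Introduction

When the scenario probabilities of a stochastic program are estimated from data, a decision maker may protect against estimation error by planning for the worst distribution near the estimate. Ben-Tal et al. (2013) measure nearness by a ϕ-divergence and derive a tractable dual form of the resulting problem. Love and Bayraksan (2016) develop this model for two-stage stochastic linear programs and call it ϕLP-2. Their Theorem 1 shows that the protection costs nothing in the limit: the dual form of ϕLP-2 recovers the optimal value and solutions of the true problem.

The original proof has three parts. It first shows that the worst-case probabilities converge to the true ones. It then uses strong duality to write the objective as an expectation under these probabilities, which gives pointwise convergence. Finally, it applies a convergence theorem for convex problems from Shapiro (2003).

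Related consistency results are available in other settings. Bertsimas et al. (2018) treat ambiguity sets defined by goodness-of-fit tests. Duchi et al. (2021) allow general sample spaces and assume that ϕ is smooth near 1. Wang et al. (2026) obtain uniform convergence of robust objectives from convergence of the reference distribution and shrinkage of the ambiguity set.

The shortest route to the theorem that we can assemble from earlier work also goes through shrinkage. When $\mathbf p$ is absolutely continuous with respect to $\mathbf q$, Bröcker (2009) uses Jensen's inequality to prove the Pinsker-type bound $\phi(1+v)+\phi(1-v)\le I_\phi(\mathbf p,\mathbf q)$, where $v=\frac12\|\mathbf p-\mathbf q\|_1$. One then inverts this bound, accounts for unobserved scenarios, and obtains uniform convergence of the minimax objective. Strong duality transfers the conclusion to the dual form.

The contributions of this paper are as follows.

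(i) The theorem concerns a minimization problem, so a single feasible point gives an upper bound. We show that a point chosen before seeing any data is good enough.

- We set one multiplier equal to an upper bound on the recourse costs and choose the other from one value of ϕ. A scalar inequality with two cases then replaces the Pinsker-type bound, its inversion, and strong duality.
- With this choice the dual constraints hold automatically. Scenarios of zero probability need no separate argument, and neither does the growth of ϕ at infinity.

(ii) The same inequality covers the minimax form. For both forms, it suffices that the nonnegative function ϕ be positive on $[0,1)$ and that the radius tend to zero.

Several ingredients are not ours. The lower bound $\phi^*(s)\ge s$ is standard, as is the passage from uniform convergence to convergence of solutions (Shapiro et al. 2009, Chapter 5). That a large multiplier brings the dual objective close to the nominal expectation is familiar from the optimized certainty equivalent of Ben-Tal and Teboulle (2007) and, for smooth ϕ, from expansions such as those of Gotoh et al. (2025). Our scalar inequality is in the spirit of Markov's inequality. Li (2026), who studies a fixed radius, restricts the multipliers to bounded ranges and uses a Markov-type estimate for large likelihood ratios, whereas ours concerns small ratios.

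Section 2 fixes notation for ϕ-divergences, and Section 3 states the model and its assumptions. Section 4 contains the proof, and Section 5 concludes.

## 2. ϕ-Divergences

Throughout, $\phi:[0,\infty)\to[0,\infty]$ is convex and $\phi(1)=0$. Let $\bar s=\lim_{t\to\infty}\phi(t)/t\in[0,\infty]$. For probability vectors $\mathbf p,\mathbf q\in\mathbb R^n$, the divergence is

$$I_\phi(\mathbf p,\mathbf q)=\sum_{\omega=1}^n q_\omega\,\phi\!\left(\frac{p_\omega}{q_\omega}\right),$$

where $0\phi(a/0)=a\bar s$ for $a>0$ and $0\phi(0/0)=0$. The conjugate $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$ satisfies

$$\lambda\phi^*(b/\lambda)=\sup_{t\ge0}\{bt-\lambda\phi(t)\},\qquad \lambda>0. \tag{1}$$

For $\lambda=0$, the left-hand side is defined as $0$ if $b\le0$ and as $+\infty$ if $b>0$.

We use convexity only to know that **ϕ is nonincreasing on $[0,1]$**. Indeed, if $0\le t<u<1$, then $u=\theta t+(1-\theta)$ for some $\theta\in(0,1)$, so $\phi(u)\le\theta\phi(t)\le\phi(t)$.

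## 3. ϕ-Divergence Constrained Ambiguous Stochastic Program

### 3.1. Formulation

Let $X=\{\mathbf x:\mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge0\}$. The recourse cost in scenario $\omega=1,\dots,n$ is

$$h_\omega(\mathbf x)=\min_{\mathbf y\ge0}\{\mathbf g^\omega\mathbf y:\ \mathbf D^\omega\mathbf y=\mathbf B^\omega\mathbf x+\mathbf d^\omega\}. \tag{2}$$

The two-stage stochastic linear program (SLP-2) with probability vector $\mathbf q$ minimizes

$$f_{\mathbf q}(\mathbf x)=\mathbf c\mathbf x+\sum_{\omega=1}^n q_\omega h_\omega(\mathbf x)$$

over $X$. Given a radius $\rho\ge0$, the minimax form of ϕLP-2 minimizes

$$F_{\mathbf q,\rho}(\mathbf x)=\sup\{f_{\mathbf p}(\mathbf x):\ \mathbf p\text{ a probability vector},\ I_\phi(\mathbf p,\mathbf q)\le\rho\}. \tag{3}$$

The dual form, which is problem (9) of Love and Bayraksan (2016), is

$$\begin{aligned}\min_{\mathbf x\in X,\ \lambda\ge0,\ \mu\in\mathbb R}\quad&\mathbf c\mathbf x+\mu+\rho\lambda+\sum_{\omega=1}^n q_\omega\,\lambda\phi^*\!\left(\frac{h_\omega(\mathbf x)-\mu}{\lambda}\right)\\ \text{s.t.}\quad&h_\omega(\mathbf x)-\mu\le\bar s\lambda,\quad\omega=1,\dots,n.\end{aligned} \tag{4}$$

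Terms with $q_\omega=0$ are zero, and the constraints involving $\bar s$ are omitted when $\bar s=\infty$.

Let $G_{\mathbf q,\rho}(\mathbf x)$ be the infimum in (4) over $(\lambda,\mu)$ with $\mathbf x$ held fixed. The optimal value of (4) is $\inf_X G_{\mathbf q,\rho}$. By a *solution* of (4) we mean a minimizer of $G_{\mathbf q,\rho}$ over $X$. This includes the $\mathbf x$-component of every optimal triple $(\mathbf x,\lambda,\mu)$.

### 3.2. Assumptions and Basic Properties

We keep the standing assumptions of Love and Bayraksan (2016): $X$ is nonempty and compact, and (2) is primal and dual feasible for every $\omega$ and every $\mathbf x\in X$. The optimal value of a linear program is a continuous, piecewise linear function of the right-hand side on the set where it is finite (see, e.g., Shapiro et al. 2009, Chapter 2). Hence each $h_\omega$ is continuous on $X$, and we may fix $C>0$ such that

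$$|h_\omega(\mathbf x)|\le C\qquad\text{for all }\omega\text{ and all }\mathbf x\in X.$$

## 4. Asymptotic Analysis

### 4.1. Convergence of Optimal Values and Solutions

We begin with a deterministic comparison of ϕLP-2 and SLP-2. The idea is to take $\mu=C$. Every argument of $\phi^*$ in (4) is then nonpositive, so the values of ϕ to the right of 1 do not matter.

**Proposition 1.** *Let $0<\epsilon<1$ satisfy $\phi(1-\epsilon)>0$, and choose $\hat\lambda\in(0,\infty)$ with $\hat\lambda\phi(1-\epsilon)\ge2C$. Then, for every probability vector $\mathbf q$, every $\rho\ge0$, and every $\mathbf x\in X$,*

$$f_{\mathbf q}(\mathbf x)\ \le\ G_{\mathbf q,\rho}(\mathbf x)\ \le\ f_{\mathbf q}(\mathbf x)+2C\epsilon+\hat\lambda\rho. \tag{5}$$

**Proof of Proposition 1.** Taking $t=1$ in (1) gives $\lambda\phi^*(b/\lambda)\ge b$, which also holds for $\lambda=0$ by definition. Since $\rho\lambda\ge0$ and $\sum_\omega q_\omega=1$, the objective of (4) is always at least $f_{\mathbf q}(\mathbf x)$.

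For the upper bound, observe that

$$bt-\hat\lambda\phi(t)\le b+2C\epsilon\qquad\text{for }-2C\le b\le0,\ \ t\ge0. \tag{6}$$

If $t\ge1-\epsilon$, the left-hand side is at most $b(1-\epsilon)\le b+2C\epsilon$. If $t<1-\epsilon$, it is at most $-\hat\lambda\phi(1-\epsilon)\le-2C\le b$, because ϕ is nonincreasing on $[0,1]$.

The pair $(\lambda,\mu)=(\hat\lambda,C)$ is feasible in (4), since $h_\omega(\mathbf x)-C\le0\le\bar s\hat\lambda$. By (1) and (6) with $b=h_\omega(\mathbf x)-C$, its objective value is at most

$$\mathbf c\mathbf x+C+\rho\hat\lambda+\sum_{\omega=1}^n q_\omega\bigl(h_\omega(\mathbf x)-C+2C\epsilon\bigr)=f_{\mathbf q}(\mathbf x)+2C\epsilon+\hat\lambda\rho.\qquad\square$$

Now let $\mathbf q^N$ be the empirical distribution of the first $N$ observations, and let $\rho_N\ge0$ be the radius used with it. Theorem 1 of Love and Bayraksan (2016) is the case of the next result in which ϕ has its only root at 1 and $\rho_N=\rho_0/N$.

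**Theorem 1.** *Under the assumptions of Sections 2 and 3.2, suppose that $\phi(t)>0$ for $0\le t<1$, that $\rho_N\to0$, and that the observations are independent with common distribution $\mathbf q^{\rm true}$. Then the following hold with probability one. The optimal value of (4) with $(\mathbf q,\rho)=(\mathbf q^N,\rho_N)$ converges to the optimal value of SLP-2 with $\mathbf q^{\rm true}$. Every limit point of any sequence $\mathbf x_N$ of solutions of these problems solves SLP-2 with $\mathbf q^{\rm true}$.*

**Proof of Theorem 1.** By the strong law of large numbers, $\mathbf q^N\to\mathbf q^{\rm true}$ with probability one. Fix a sample path on which this happens, and write $f=f_{\mathbf q^{\rm true}}$ and $G_N=G_{\mathbf q^N,\rho_N}$. For each $\epsilon\in(0,1)$, Proposition 1 gives

$$\eta_N:=\sup_X|G_N-f|\ \le\ C\|\mathbf q^N-\mathbf q^{\rm true}\|_1+2C\epsilon+\hat\lambda\rho_N,$$

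where $\hat\lambda$ does not depend on $N$. Letting $N\to\infty$ and then $\epsilon\searrow0$ shows that $\eta_N\to0$. Therefore

$$\Bigl|\inf_XG_N-\min_Xf\Bigr|\le\eta_N\to0\qquad\text{and}\qquad f(\mathbf x_N)\le\inf_XG_N+\eta_N\le\min_Xf+2\eta_N.$$

Since $X$ is closed and $f$ is continuous on $X$, every limit point of $\mathbf x_N$ minimizes $f$ over $X$. $\square$

The proof allows $\mathbf q^{\rm true}$ to have zero entries and ϕ to take the value $+\infty$. It also covers functions with more than one root, such as $\phi(t)=(\max\{1-t,0\})^2$.

### 4.2. The Minimax Form

The statement for (3) can also be obtained without strong duality. We sum the pointwise inequality (6) over the scenarios, a common way to derive divergence inequalities (see, e.g., Sason and Verdú 2016).

**Corollary 1.** *Under the assumptions of Theorem 1, its conclusions also hold for the minimization of $F_{\mathbf q^N,\rho_N}$ over $X$.*

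**Proof of Corollary 1.** It is enough to prove (5) with $F$ in place of $G$, since the proof of Theorem 1 uses nothing else about $G$. The choice $\mathbf p=\mathbf q$ gives the lower bound. For any $\mathbf p$ feasible in (3), put $b_\omega=h_\omega(\mathbf x)-C$. Then

$$p_\omega b_\omega\le q_\omega(b_\omega+2C\epsilon)+\hat\lambda\,q_\omega\phi(p_\omega/q_\omega).$$

For $q_\omega>0$, this is (6) at $t=p_\omega/q_\omega$. For $q_\omega=0$, the left-hand side is nonpositive and the right-hand side is nonnegative. Summing over $\omega$ yields $f_{\mathbf p}(\mathbf x)\le f_{\mathbf q}(\mathbf x)+2C\epsilon+\hat\lambda\rho$. $\square$

## 5. Summary and Future Work

We proved the consistency theorem of Love and Bayraksan (2016) by trapping the dual objective between the nominal expected cost and its own value at one fixed pair of multipliers. The only outside facts used are the strong law of large numbers and the continuity of linear programming value functions.

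The bound (5) is not sharp. For $\phi(t)=(t-1)^2$, optimizing over $\epsilon$ gives an error of order $\rho^{1/3}$ as $\rho\searrow0$, whereas the Cauchy–Schwarz inequality bounds $F_{\mathbf q,\rho}-f_{\mathbf q}$ by $C\rho^{1/2}$. Our choice $\mu=C$ also relies on bounded costs. It would be useful to know whether an equally simple choice of multipliers can handle unbounded costs or multistage models.

## References

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science* **59**(2) 341–357.

Ben-Tal, A., M. Teboulle. 2007. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance* **17**(3) 449–476.

Bertsimas, D., V. Gupta, N. Kallus. 2018. Robust sample average approximation. *Mathematical Programming* **171** 217–282.

Bröcker, J. 2009. A lower bound on arbitrary $f$-divergences in terms of the total variation. arXiv:0903.1765.

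Duchi, J. C., P. W. Glynn, H. Namkoong. 2021. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research* **46**(3) 946–969.

Gotoh, J., M. J. Kim, A. E. B. Lim. 2025. Robustness measures in distributionally robust optimization. arXiv:2507.11350.

Li, Y. 2026. Sample average approximation for distributionally robust optimization with ϕ-divergences. arXiv:2604.10855.

Love, D. K., G. Bayraksan. 2016. Phi-divergence constrained ambiguous stochastic programs for data-driven optimization. Tech. rep., Optimization Online.

Sason, I., S. Verdú. 2016. $f$-divergence inequalities via functional domination. arXiv:1610.09110.

Shapiro, A. 2003. Monte Carlo sampling methods. A. Ruszczyński, A. Shapiro, eds., *Handbooks in Operations Research and Management Science, Volume 10: Stochastic Programming*. Elsevier, 353–425.

Shapiro, A., D. Dentcheva, A. Ruszczyński. 2009. *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia.

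Wang, Q., W. Liu, F. Chen, M. Shu, Z. Zhang, B. Yu. 2026. Asymptotic consistency of data-driven distributionally robust optimization via reference-distribution convergence and ambiguity-set shrinkage. Tech. rep., Optimization Online.
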